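# Sharp Approximation Error of Bayesian Benchmarking via Entropic Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic tilting benchmarks a small area posterior by moving it as little as possible in Kullback–Leibler divergence. Sugasawa, Kobayashi and Kawakubo (2024) stated that, with $m$ areas and a fixed number of constraints, this divergence is $O(m^{-1})$. We show that the statement fails without a further condition, and we replace it by a non-asymptotic expansion with the exact leading term. The expansion covers the joint posterior and the marginal posterior of every set of areas, and its constants do not depend on the number $J$ of constraints. In conjugate exponential family models, the posterior of any $k$ areas moves by $O_p(kJ/m)$ for $J=o(m/\log^4m)$, and this order is attained. Under nationwide constraints the joint divergence has a weighted chi-square limit. It is $O_p(m^{-1})$ if and only if the benchmark residual is a linear function of the score, and in that case the marginal rate improves to $O_p(k/m^2)$.

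**Key words**: hierarchical Bayes; Kullback–Leibler divergence; self-benchmarking; small area estimation

## 1 Introduction

Small area estimation uses hierarchical models to stabilize estimates for domains with few observations (Rao and Molina, 2015). Standard examples are the models of Fay and Herriot (1979) and Clayton and Kaldor (1987). Published estimates usually have to add up to given regional or national figures, and the adjustment that achieves this is called benchmarking.

Benchmarked point estimators are well understood. Wang et al. (2008), Datta et al. (2011) and Bell et al. (2013) derived them by constrained risk minimization. The first and third of these papers also give conditions under which linear predictors meet the benchmark automatically. Steorts and Ghosh (2013) and Kubokawa et al. (2014) showed that benchmarking changes the mean squared error of one area by $O(m^{-1})$, where $m$ is the number of areas.

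Other methods benchmark the whole posterior. Zhang and Bryant (2020) and Bhowmick et al. (2026a, b) build the constraints into the model. Janicki and Vesper (2017) and Sugasawa et al. (2024) instead replace the posterior $f$ by the distribution $g$ that is closest in Kullback–Leibler (KL) divergence among those meeting the constraints in expectation. Theorem 1 of Sugasawa et al. (2024) states that ${\rm KL}(g|f)=O(m^{-1})$ whenever the benchmark weights are $O(m^{-1})$. It is the only general rate for this divergence that we know of.

That statement is false in the generality claimed, as an exact calculation in Section 2.2 shows. This paper determines the true size of the divergence, including its leading constant, and finds precisely when the rate $m^{-1}$ holds. It then goes further in two directions. First, the expansion is proved for the marginal posterior of every set of areas, which is what determines the reported credible intervals. Second, the number of constraints may grow almost linearly with $m$, as it does when counties are benchmarked to many regional totals.

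Several ingredients are classical. The linearization of the tilting parameter appears in Tallman and West (2022, Section 3.6). The covariance approximation we use is that of Kass and Steffey (1989), based on Laplace's method (Tierney and Kadane, 1986). For a product reference measure, subadditivity of entropy bounds marginal divergences on average over sets of coordinates; see Arnese and Lacker (2026) for recent refinements. Diaconis and Freedman (1988) compare the marginals of conditioned and tilted product measures. Here the reference measure is a mixture of products, and we need the exact leading term for each set, of any size. We obtain it by a coupling that exchanges the tilt outside the set for a shift of the hyperparameter.

Section 2 gives the counterexample and the main results. Section 3 applies them to the Fay–Herriot and Poisson-gamma models, and Section 4 discusses their scope. Proofs are in the Appendix.

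## 2 Approximation Error of Benchmarking via Entropic Tilting

### 2.1 Hierarchical posterior and its tilting

The data $y$ are fixed unless stated otherwise. The joint posterior of the hyperparameter $\eta\in\mathbb R^p$ and the area parameters $\theta=(\theta_1,\dots,\theta_m)$ is
$$
P(d\eta,d\theta)=\pi(d\eta|y)\prod_{i=1}^m f_i(\theta_i|\eta,y)\,d\theta_i ,
$$
and $f$ is its $\theta$-marginal. Let $z_i\in\mathbb R^d$ be a function of $\theta_i$, and stack these vectors into $z\in\mathbb R^{md}$. The constraints are
$$
E_g[W^\top z]=C, \tag{1}
$$
where $W$ is an $md\times J$ matrix of rank $J$. Some coordinates of $z_i$ may be absent from (1).

We write $|\cdot|$ for Euclidean and operator norms, and $\|t\|=\max_i|t_i|$ for $t=(t_1,\dots,t_m)\in\mathbb R^{md}$. Let $P^t$ be the probability measure proportional to $\exp(t^\top z)P$. Suppose that $t=W\gamma$ and that the $\theta$-marginal $g$ of $P^t$ satisfies (1). Then ${\rm KL}(g'|f)={\rm KL}(g'|g)+{\rm KL}(g|f)$ for every $g'$ satisfying (1), so $g$ is the unique minimizer (Csiszár, 1975). In this case we say that the tilted posterior exists.

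For a nonempty $B\subset\{1,\dots,m\}$, a subscript $B$ on a distribution denotes the marginal of $\theta_B=(\theta_i)_{i\in B}$. The discrepancy that benchmarking has to remove is
$$
\Delta=C-E_f[W^\top z].
$$

### 2.2 A counterexample to the rate $m^{-1}$

Let $y_i|\theta_i\sim N(\theta_i,1)$ and $\theta_i\sim N(\beta,1)$, with a flat prior on $\beta$. Impose $E_g[\bar\theta]=C$, so that all weights equal $1/m$. Since $\bar\theta|y\sim N(\bar y,1/m)$ and ${\rm Var}(\theta_i|y)=(m+1)/(2m)$, we have
$$
\gamma=m(C-\bar y),\qquad {\rm KL}(g|f)={\rm KL}(f|g)=\frac m2(C-\bar y)^2,\qquad {\rm KL}(g_{\{i\}}|f_{\{i\}})=\frac{2\,{\rm KL}(g|f)}{m+1}.
$$
Under the model, $\bar y\sim N(\beta,2/m)$. If $C=\beta$, the joint divergence therefore has the $\chi^2_1$ distribution for every $m$. For any other fixed $C$ it grows linearly in $m$. The step that fails in the proof of Sugasawa et al. (2024) is the conclusion $\gamma=O(1)$.

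### 2.3 Expansion for the joint and marginal posteriors

Put $\kappa_i(a,\eta)=\log E[\exp(a^\top z_i)|\eta,y]$. Fix positive constants $K,r,\rho$, a point $\hat\eta$, and numbers $b_i\ge1$ with $\sum_ib_i\le Km$. The $b_i$ allow for unbounded data. Let $N$ be the closed ball of radius $\rho$ about $\hat\eta$.

**(C1)** On $\{|a|\le r\}\times N$, the function $\kappa_i$ is three times continuously differentiable, and its second and third derivatives are bounded by $b_i$.

**(C2)** On $N$, the posterior density of $\eta$ is $e^{-L}$, where $\nabla L(\hat\eta)=0$, $\nabla^2L\succeq(m/K)I$, and the second and third derivatives of $L$ are bounded by $Km$. Moreover, $P(\eta\notin N)\le e^{-m/K}$, and $E_P[\exp(t^\top z)]\le e^{Km}$ for all $t\in{\rm col}(W)$ with $\|t\|\le r$.

Let $V_i={\rm Var}(z_i|\hat\eta,y)$, which we assume to be nonsingular. Let $G_i=\nabla_\eta\nabla_a^\top\kappa_i(0,\hat\eta)$ and $H=\nabla^2L(\hat\eta)$. With $V={\rm diag}(V_1,\dots,V_m)$ and $G=(G_1,\dots,G_m)$, define
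$$
\Sigma=V+G^\top H^{-1}G,\qquad S=W^\top\Sigma W,\qquad t^\circ=WS^{-1}\Delta,\qquad \delta=\Sigma t^\circ .
$$
Here $\Sigma$ is the Kass–Steffey approximation to the posterior covariance of $z$. The vector $\delta$ is the usual linear benchmarking adjustment of the means.

**(C3)** The $d\times d$ blocks of $\Gamma=W(W^\top VW)^{-1}W^\top$ satisfy $\max_i\sum_j|\Gamma_{ij}|b_j\le K$.

**(C4)** On $N$, $f_i(\theta_i|\eta,y)\propto\exp\{\alpha_i(\eta)^\top z_i\}f_i(\theta_i|\hat\eta,y)$, where $\alpha_i(\hat\eta)=0$, $|\alpha_i|\le r/2$, and the first two derivatives of $\alpha_i$ are bounded by $K$.

Condition (C3) generalizes the assumption that the weights are $O(m^{-1})$. The form in (C4) arises for any likelihood when the random effects follow an exponential family whose sufficient statistics are included in $z_i$. None of the conditions requires the model to be correct.

**Theorem 1.** *Assume (C1)–(C3), and put $\tau=\|t^\circ\|+m^{-1}$ and $\varepsilon=\tau+m^{-1/2}$. There is $c>0$ such that the following statements hold whenever $\tau\le c$.*

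*(a) The tilted posterior exists, $\|W\gamma-t^\circ\|=O(\tau\varepsilon)$, and*
$$
{\rm KL}(g|f)=\tfrac12\Delta^\top S^{-1}\Delta+O(m\tau^2\varepsilon). \tag{2}
$$

*(b) If (C4) also holds, then for every set $B$ of areas, with $b_B=\sum_{i\in B}b_i$,*
$$
{\rm KL}(g_B|f_B)=\tfrac12\delta_B^\top(\Sigma_{BB})^{-1}\delta_B+O(b_B\tau^2\varepsilon), \tag{3}
$$
*and the leading term is $O(b_B\tau^2)$.*

*The same expansions hold for ${\rm KL}(f|g)$ and ${\rm KL}(f_B|g_B)$. The constant $c$ and the implied constants depend only on $K,r,\rho,p,d$, and not on $m$, $J$ or $B$.*

Formula (3) is the divergence between two normal laws with a common covariance, although the posterior of a single area need not be close to normal.

Below, $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors. Under (C4) we have $G_i=\dot\alpha_i^\top V_i$, where $\dot\alpha_i$ is the Jacobian of $\alpha_i$ at $\hat\eta$. The Cauchy–Schwarz inequality gives $|Gx|^2\lesssim m\,x^\top Vx$, so $V\preceq\Sigma\lesssim V$. Hence
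$$
\sum_{i=1}^m\delta_i^\top(\Sigma_{ii})^{-1}\delta_i\asymp\delta^\top\Sigma^{-1}\delta=\Delta^\top S^{-1}\Delta. \tag{4}
$$
To leading order, an average area thus carries a share of order $1/m$ of the joint divergence.

The next result treats the constraints considered by Sugasawa et al. (2024).

**Corollary 1.** *Let $W^\top z=\sum_iw_ih(\theta_i)$, where $h(\theta_i)$ consists of the first $J$ coordinates of $z_i$. Assume (C1), (C2), $|w_i|\le K/m$ and $W^\top VW\succeq I/(Km)$. There is $c>0$ such that the following statements hold for large $m$.*

*(a) If $|\Delta|\le c$, then $m^{-1}+{\rm KL}(g|f)\asymp m^{-1}+m|\Delta|^2$. Under (C4), also ${\rm KL}(g_B|f_B)\lesssim b_B(|\Delta|^2+m^{-2})$.*

*(b) If $|\Delta|>c$, every $g'$ satisfying (1) has ${\rm KL}(g'|f)\gtrsim m|\Delta|$.*

*In particular, ${\rm KL}(g|f)=O(m^{-1})$ if and only if $\Delta=O(m^{-1})$.*

### 2.4 Sampling behavior in natural exponential family models

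We now let the data be random. The model is that of Ghosh and Maiti (2004), which Sugasawa et al. (2024) also use:
$$
p(y_i|\theta_i)\propto\exp[\xi_i\{\theta_iy_i-\psi(\theta_i)\}],\qquad p(\theta_i|\eta)\propto\exp[\nu\{m_i\theta_i-\psi(\theta_i)\}]. \tag{5}
$$
Both expressions are up to factors free of $\theta_i$, which ranges over an open interval. Here $m_i=\psi'(x_i^\top\beta)$ and $\eta=(\beta,\nu)$. Write $\ell_i(\eta)=\log p(y_i|\eta)$.

The areas are divided, in a nonrandom way, into $M$ regions whose sizes are all of order $n=m/M$. Let $h$ take values in $\mathbb R^{J_0}$, with $J_0$ fixed and with $1,h_1,\dots,h_{J_0}$ linearly independent modulo null functions. In each region $R$ we impose
$$
\frac1{|R|}\sum_{i\in R}\omega_iE_g[h(\theta_i)]=\frac1{|R|}\sum_{i\in R}\omega_iq_i ,
$$
so that $J=MJ_0$. Here $\omega_i$ is a weight and $q_i$ is an unbiased measurement of $h(\theta_i)$. An exact external benchmark has $q_i$ equal to the true value of $h(\theta_i)$. The usual internal benchmark has $h=\psi'$ and $q_i=y_i$.

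We take $z_i=z(\theta_i)$, where $z(\cdot)$ starts with $h$, and its coordinates together with $1$ form a basis of the span of $1,h,\theta,\psi$. The assumptions are as follows.

**(S1)** The vectors $(x_i,\xi_i,\omega_i,\theta_i,y_i,q_i)$ are i.i.d. The design $(x_i,\xi_i,\omega_i)$ lies in a compact set on which $\xi_i,\omega_i>0$. Given the design, (5) holds at an interior point $\eta_0$, and $q_i-h(\theta_i)$ has mean zero. For some $r_0>0$, the conditional mean of $\exp\{r_0(|z_i|+|q_i|)\}$ is bounded.

**(S2)** The prior of $\eta$ is proper, and its density $\pi$ is positive and three times continuously differentiable near $\eta_0$. The information matrix $\mathcal I={\rm Var}\{\nabla\ell_i(\eta_0)\}$ is nonsingular. If the joint law of the design and $y_i$ under $\eta_k$ converges weakly to that under $\eta_0$, then $\eta_k\to\eta_0$.

**(S3)** The variable $\sup_\theta\{\log p(y_i|\theta)+r_0|h(\theta)|\}-\ell_i(\eta_0)$ is integrable.

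**(S4)** $n/\log^4m\to\infty$.

The parameter space need not be compact. Put $\tilde h_i(\eta)=E[h(\theta_i)|\eta,y_i]$ and define
$$
e_i=\omega_i\{q_i-\tilde h_i(\eta_0)\},\qquad T=E[\omega_i\,\partial\tilde h_i(\eta_0)/\partial\eta^\top],\qquad S_1=E[\omega_i^2{\rm Var}\{h(\theta_i)|\eta_0,y_i\}],
$$
$$
S_0=S_1+T\mathcal I^{-1}T^\top,\qquad \Omega={\rm Var}\{e_i-T\mathcal I^{-1}\nabla\ell_i(\eta_0)\}.
$$
We call $e_i$ the benchmark residual.

**Theorem 2.** *Under (S1)–(S4), the tilted posterior exists with probability tending to one, and the following statements hold.*

*(a) For every nonrandom sequence of sets $B$, ${\rm KL}(g_B|f_B)=O_p(|B|J/m)$.*

*(b) If $M\to\infty$, then $2\,{\rm KL}(g|f)/M\to{\rm tr}\{S_1^{-1}{\rm Var}(e_i)\}$ in probability. For an exact external benchmark, $2\,{\rm KL}(g|f)/J\to1$.*

*(c) If $M=1$, then $2\,{\rm KL}(g|f)\to Z^\top S_0^{-1}Z$ in distribution, where $Z\sim N(0,\Omega)$. For an exact external benchmark the limit is $\chi^2_J$. The rate ${\rm KL}(g|f)=O_p(m^{-1})$ holds if and only if $\Omega=0$, and then ${\rm KL}(g_B|f_B)=O_p(|B|/m^2)$.*

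*(d) Let $J=1$. Suppose that $\omega_i\{q_i-\tilde h_i(\eta)\}=X(\eta)^\top\nabla\ell_i(\eta)$ near $\eta_0$ for a nonrandom smooth vector field $X$. Then, in probability,*
$$
2m\,{\rm KL}(g|f)\to\frac1{S_0}\left\{\frac{{\rm div}(\pi X)(\eta_0)}{\pi(\eta_0)}\right\}^2 .
$$

The order in (a) cannot be improved. For exact external benchmarks, parts (b) and (c) show that the joint posterior attains it. By (4), so does the average of the single-area divergences. With $|B|=1$ and fixed $J$, part (a) is the distributional counterpart of the $O(m^{-1})$ results for mean squared errors.

To interpret the condition $\Omega=0$, differentiate $E_\eta[\omega_i\{h(\theta_i)-\tilde h_i(\eta)\}]=0$, or the same identity with $y_i$ in place of $h(\theta_i)=\psi'(\theta_i)$. For the internal benchmark this gives $T=E[e_i\nabla\ell_i(\eta_0)^\top]$. In that case $\Omega$ is the variance left after regressing $e_i$ on the score. In general, "linear function of the score" refers to the relation $e_i=T\mathcal I^{-1}\nabla\ell_i(\eta_0)$.

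## 3 Illustrative Models

In this section the design is as in (S1), $E[x_ix_i^\top]$ is nonsingular, and the prior is proper, smooth and positive. Appendix A4 verifies the remaining parts of (S1)–(S3) for external and internal benchmarks.

### 3.1 Fay–Herriot model with moment constraints

Let $y_i|\theta_i\sim N(\theta_i,D_i)$ and $\theta_i\sim N(x_i^\top\beta,A)$, with $\beta$ and $A>0$ unknown. Theorem 2 applies with $h(\theta)=\theta$ and with $h(\theta)=(\theta,\theta^2)^\top$.

Consider the internal mean constraint with $M=1$. Then
$$
\omega_i\{y_i-\tilde h_i(\eta)\}=\omega_iD_i\,\frac{y_i-x_i^\top\beta}{A+D_i},\qquad \nabla_\beta\ell_i=x_i\,\frac{y_i-x_i^\top\beta}{A+D_i},
$$
while the score for $A$ is even in $y_i-x_i^\top\beta$. Hence $\Omega=0$ if and only if $\omega_iD_i=x_i^\top\beta_*$ almost surely for some vector $\beta_*$. This is the self-benchmarking condition of Wang et al. (2008) and Bell et al. (2013).

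When the condition fails, the joint divergence has an almost surely positive limit in law. When it holds and $\beta\sim N(0,\sigma^2I)$ independently of $A$, Theorem 2(d) with $X=(\beta_*,0)$ gives
$$
2m\,{\rm KL}(g|f)\to\frac{(\beta_*^\top\beta_0)^2}{\sigma^4S_0}.
$$

### 3.2 Poisson-gamma model with mean constraint

Let $\xi_iy_i|\lambda_i\sim{\rm Po}(\xi_i\lambda_i)$ and $\lambda_i\sim{\rm Ga}(\nu m_i,\nu)$, where $m_i=\exp(x_i^\top\beta)$ and $h(\theta_i)=\lambda_i$. Suppose that $\beta_1$ is an intercept, and take $M=1$, $\omega_i=\xi_i$ and $q_i=y_i$. This is the configuration of the mortality application in Sugasawa et al. (2024).

The operator $\partial_{\beta_1}-\nu\partial_\nu$ leaves the shape $\nu m_i$ unchanged. With $\tilde\lambda_i=(\xi_iy_i+\nu m_i)/(\xi_i+\nu)$, the negative binomial likelihood therefore gives
$$
(\partial_{\beta_1}-\nu\partial_\nu)\ell_i=\nu(\tilde\lambda_i-m_i)=\xi_i(y_i-\tilde\lambda_i).
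$$
This identity is a form of the balance property of credibility theory (Bühlmann and Gisler, 2005). It shows that Theorem 2(d) applies. For independent priors $\beta\sim N(0,\sigma^2I)$ and $\nu\sim{\rm Ga}(a,b)$, we obtain
$$
2m\,{\rm KL}(g|f)\to\frac{(b\nu_0-a-\beta_{0,1}/\sigma^2)^2}{S_0}.
$$
The rate $m^{-1}$ is thus correct in this configuration, and the posterior of a single area moves by only $O_p(m^{-2})$. If the benchmark is replaced by the true total, $2\,{\rm KL}(g|f)$ converges to $\chi^2_1$ instead.

## 4 Concluding remarks

The joint cost of entropic tilting is governed by the discrepancy $\Delta$, measured in posterior standard deviations. Small weights do not make this cost small, but they spread it over the areas. For this reason individual posteriors are stable whenever each benchmark aggregates many areas.

Two limitations remain. The marginal expansion (3) uses (C4), so it does not cover random effects such as the horseshoe, although the joint expansion (2) does not need that condition. We also do not claim that the power of the logarithm in (S4) is optimal.

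## Appendix A1: Proof of Theorem 1

Constants depend only on $K,r,\rho,p,d$, and $c>0$ may change from line to line. We take $\tau$ sufficiently small, which also makes $m$ large. Since $\tau\ge1/m$, terms of order $e^{-cm}$ are absorbed in $O(\tau^2\varepsilon)$.

**Lemma 1.** *Let $P_1,P_2$ be equivalent laws of $(\eta,\theta)$ with $\chi=\|dP_1/dP_2\|_{L^2(P_2)}<\infty$. Let $P_j'$ be $P_j$ conditioned on an event $E_j$ with $P_j(E_j^c)\le p_0\le1/2$. Then*
$$
{\rm KL}(P_{1,B}|P_{2,B})\le{\rm KL}(P'_{1,B}|P'_{2,B})+O(\chi\sqrt{p_0}).
$$
*If $E_1=E_2$, the two divergences differ by $O(\chi\sqrt{p_0})$.*

*Proof.* Put $\lambda=dP_{1,B}/dP_{2,B}$ and $\phi=P_2(E_2|\theta_B)$. Then
$$
{\rm KL}(P'_{1,B}|P'_{2,B})=E_{P_1'}[\log\lambda]+{\rm KL}(P'_{1,B}|P_{1,B})+\log P_2(E_2)+E_{P_1'}[\log(1/\phi)].
$$
The second and third terms are $O(p_0)$. The inequality $x\log^2x\le(x-1)^2$ gives $E_{P_1}[\log^2\lambda]\le\chi^2$. By Cauchy–Schwarz, the first term is therefore ${\rm KL}(P_{1,B}|P_{2,B})+O(\chi\sqrt{p_0})$. The last term is nonnegative. If $E_1=E_2$, it is at most
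$$
2\chi(E_{P_2}[\phi\log^2\phi])^{1/2}\le2\chi(E_{P_2}[1-\phi])^{1/2}\le2\chi\sqrt{p_0}.\qquad\square
$$

**Step 1: tilts of the localized posterior.** This step holds for any sufficiently small $\tau\ge1/m$. Call a vector $t$ *small* if $\|t\|\le K'\tau$, where the constant $K'$ is large enough to cover the vectors used below. Let $Q$ be $P$ conditioned on $\eta\in N$, let $Q^t$ be its tilt, and put $\Lambda(t)=\log E_Q[\exp(t^\top z)]$.

Under $Q^t$, the density of $\eta$ on $N$ is proportional to $e^{-L_t}$, where $L_t=L-\sum_i\kappa_i(t_i,\cdot)$. Since $\kappa_i(0,\cdot)=0$, condition (C1) gives, for small $t$,
$$
\nabla L_t(\eta)=\nabla L(\eta)-Gt+O\{m\tau(\tau+|\eta-\hat\eta|)\},\qquad \nabla^2L_t=\nabla^2L+O(m\tau). \tag{6}
$$
Thus $\nabla^2L_t\succeq mI/(2K)$, and the minimizer $\eta_t$ of $L_t$ satisfies $|\eta_t-\hat\eta|\lesssim\tau$.

Put $x=\sqrt m(\eta-\eta_t)$. The quantities $L_t(\eta)-L_t(\eta_t)$ and $x^\top Hx/(2m)$ are both at least $|x|^2/(4K)$, and they differ by $O\{\varepsilon(1+|x|^3)\}$. The corresponding unnormalized densities of $x$ therefore differ by
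$$
O\{\varepsilon(1+|x|^3)\}\,e^{-|x|^2/(4K)}.
$$
This bound also holds for $\eta\notin N$, where the first density is zero and $\varepsilon|x|\gtrsim1$. Integrating, we obtain under $Q^t$
$$
\begin{gathered}
E[\eta]=\eta_t+O(\varepsilon m^{-1/2}),\qquad {\rm Cov}(\eta)=H^{-1}+O(\varepsilon/m),\\
E|\eta-\eta_t|^4\lesssim m^{-2},\qquad Q^t(|\eta-\hat\eta|>\rho/4)\lesssim e^{-cm}.
\end{gathered}\tag{7}
$$

Given $\eta$, the $z_i$ are independent under $Q^t$. Their variances are $V_i+O\{b_i(\tau+|\eta-\eta_t|)\}$, and their means are
$$
\nabla_a\kappa_i(t_i,\eta)=\nabla_a\kappa_i(t_i,\eta_t)+G_i^\top(\eta-\eta_t)+O\{b_i(\tau+|\eta-\eta_t|)|\eta-\eta_t|\}.
$$
The last remainder has $L^2$ norm $O(b_i\varepsilon m^{-1/2})$. The law of total covariance now gives
$$
\{\nabla^2\Lambda(t)\}_{ij}=\Sigma_{ij}+O\{\varepsilon(b_i1_{\{i=j\}}+b_ib_j/m)\}.
$$
Note also that $|(\Sigma x)_i|\lesssim b_i\|x\|$ for all $x\in\mathbb R^{md}$. Consequently, for small $s$ and $t$,
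$$
\{\nabla\Lambda(t)-\nabla\Lambda(s)\}_i=\{\Sigma(t-s)\}_i+O(b_i\tau\varepsilon), \tag{8}
$$
$$
\log\|dQ^t/dQ^s\|^2_{L^2(Q^s)}=\Lambda(2t-s)-2\Lambda(t)+\Lambda(s)\lesssim m\tau^2. \tag{9}
$$

**Step 2: existence.** Let $\mathcal T=\{t\in{\rm col}(W):\|t\|\le2\tau\}$. By (C2) and convexity, $|\log E_P\exp(t^\top z)|\le Km\|t\|/r$ for $t\in{\rm col}(W)$ with $\|t\|\le r$. Hence, for $t\in\mathcal T$,
$$
\max\{\|dP^t/dP\|_{L^2(P)},\ \|dP/dP^t\|_{L^2(P^t)}\}\le e^{O(m\tau)},\qquad P^t(\eta\notin N)\le e^{-m/(3K)}. \tag{10}
$$
The second bound follows from the first by Cauchy–Schwarz.

For $s\in{\rm col}(W)$ with $\|s\|\le1$, (C2) gives $E_P(s^\top z)^4\lesssim m^4$, and so $E_{P^t}(s^\top z)^2\lesssim m^2e^{O(m\tau)}$. Since $Q^t$ is $P^t$ conditioned on $\eta\in N$, it follows that
$$
E_{P^t}[s^\top z]-E_{Q^t}[s^\top z]=O(e^{-cm}). \tag{11}
$$

By the Woodbury identity,
$$
\Pi:=WS^{-1}W^\top=\Gamma-\Gamma G^\top(H+G\Gamma G^\top)^{-1}G\Gamma .
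$$
We have $|G_j|\lesssim b_j$, and the inverse in this formula has norm at most $K/m$. Thus (C3) shows that $\|\Pi x\|\lesssim1$ whenever $|x_j|\le b_j$ for all $j$. In particular, the rows of the symmetric matrix $\Pi$ lie in ${\rm col}(W)$ and have bounded $\|\cdot\|$-norm.

Put $F(t)=E_{P^t}[\Pi z]-E_P[\Pi z]$. The constraint (1) is equivalent to $F(t)=t^\circ$. From (8), (11) and $\Pi\Sigma t=t$, we get $\|F(t)-t\|\lesssim\tau\varepsilon$ on $\mathcal T$. The continuous map $t\mapsto t^\circ+t-F(t)$ therefore sends $\mathcal T$ into itself. By Brouwer's theorem it has a fixed point, denoted by $t$ from now on. This point defines $g$, and $\|t-t^\circ\|\lesssim\tau\varepsilon$.

**Step 3: the joint divergence.** Let $(s,s')$ be $(t,0)$ or $(0,t)$, according to the direction of the divergence. By Lemma 1 and (10), it suffices to expand ${\rm KL}(Q^s_B|Q^{s'}_B)$.

Let $v$ be small, with $v_i=0$ for $i\notin B$. The density of $Q_B^{s'+v}$ with respect to $Q^{s'}_B$ is $\exp\{v^\top z-\Lambda(s'+v)+\Lambda(s')\}$. Using (8), we find
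$$
\begin{aligned}
{\rm KL}(Q^s_B|Q^{s'}_B)-{\rm KL}(Q^s_B|Q^{s'+v}_B)&=\int_0^1v^\top\{\nabla\Lambda(s)-\nabla\Lambda(s'+\lambda v)\}\,d\lambda\\
&=v^\top\Sigma(s-s')-\tfrac12v^\top\Sigma v+O(b_B\tau^2\varepsilon).
\end{aligned}\tag{12}
$$
When $B$ contains all areas, take $v=s-s'$, so that the second divergence on the left vanishes. Since $t^\top\Sigma t=\Delta^\top S^{-1}\Delta+O(m\tau^2\varepsilon)$, this proves (2).

**Step 4: the marginal divergence.** Let $t^*=\pm t^\circ$, with the sign for which $\|s-s'-t^*\|\lesssim\tau\varepsilon$. Define
$$
u=\Big(H+\sum_{i\in B}\dot\alpha_i^\top V_i\dot\alpha_i\Big)^{-1}\sum_{i\notin B}G_it_i^*,\qquad v_i=(t_i^*+\dot\alpha_iu)1_{\{i\in B\}} .
$$
Then $|u|+\|v\|\lesssim\tau$. Because $G_i=\dot\alpha_i^\top V_i$, we also have
$$
G(t^*-v)=Hu. \tag{13}
$$
For $i\in B$ it follows that $\{\Sigma(t^*-v)\}_i=-V_i\dot\alpha_iu+G_i^\top u=0$. Hence $v_B=\pm(\Sigma_{BB})^{-1}\delta_B$. The right side of (12) then equals the right side of (3), whose leading term is $v^\top\Sigma v/2\lesssim b_B\tau^2$. With $s''=s'+v$, it remains to prove
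$$
{\rm KL}(Q^s_B|Q^{s''}_B)\lesssim b_B\tau^2\varepsilon^2+e^{-cm}. \tag{14}
$$

Let $N'$ be the ball of radius $\rho/2$ about $\hat\eta$. We may assume $|u|\le\rho/4$. By (7), (9) and Lemma 1, it suffices to prove (14) after conditioning $Q^s$ on $\eta\in N'$ and $Q^{s''}$ on $\eta\in N'-u$.

Let $\eta$ and $\eta'$ be the hyperparameters under these two conditioned laws. Then $\eta$ and $\eta'+u$ both take values in $N'$, with densities proportional to $e^{-L_s}$ and $e^{-L_{s''}(\cdot-u)}$. By (6) and (13),
$$
\begin{aligned}
\nabla L_s(\eta)-\nabla L_{s''}(\eta-u)&=Hu-G(t^*-v)+O\{m\tau(\varepsilon+|\eta-\hat\eta|)\}\\
&=O\{m\tau(\varepsilon+|\eta-\hat\eta|)\}.
\end{aligned}
$$

We use the following known inequality. If $\mu_2\propto e^{-U}$ on a convex set and $\nabla^2U\succeq\lambda I$, then the quadratic Wasserstein distance satisfies
$$
\mathcal W_2(\mu_1,\mu_2)\le\lambda^{-1}\|\nabla\log(d\mu_1/d\mu_2)\|_{L^2(\mu_1)}.
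$$
It combines the transportation and logarithmic Sobolev inequalities for strongly log-concave measures (Bobkov and Ledoux, 2000; Otto and Villani, 2000). Here $\lambda=m/(2K)$, and $E|\eta-\hat\eta|^2\lesssim\varepsilon^2$ by (7). There is therefore a coupling with $E|\eta-u-\eta'|^2\lesssim\tau^2\varepsilon^2$.

Given $(\eta,\eta')$, both conditional laws of $\theta_B$ are products. By (C4), their $i$th factors belong to one exponential family, with natural parameters $\alpha_i(\eta)+s_i$ and $\alpha_i(\eta')+s_i''$ in the ball $\{|a|\le r\}$. For $i\in B$,
$$
s_i-s_i''=-\dot\alpha_iu+O(\tau\varepsilon),\qquad \alpha_i(\eta)-\alpha_i(\eta')=\dot\alpha_iu+O\{\tau(\tau+|\eta-\hat\eta|)+|\eta-u-\eta'|\}.
$$
The terms $\dot\alpha_iu$ cancel, so the two natural parameters are at mean squared distance $O(\tau^2\varepsilon^2)$. By (C1), the divergence between the two factors is at most a constant times $b_i$ times their squared distance. Summing over $i\in B$ and using the joint convexity of KL gives (14). $\square$

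## Appendix A2: Proof of Corollary 1

The assumptions give $|\Gamma_{ij}|\lesssim1/m$, so (C3) holds with a larger constant. They also give $S\asymp I/m$, and hence $\|t^\circ\|\lesssim|\Delta|$. Part (a) follows from Theorem 1 when $c$ is small enough.

For (b), put $\lambda=c/|\Delta|$. The mixture $\lambda g'+(1-\lambda)f$ satisfies a constraint whose discrepancy has norm $c$. Convexity, minimality of the tilted posterior, and part (a) give
$$
\lambda\,{\rm KL}(g'|f)\ge{\rm KL}(\lambda g'+(1-\lambda)f\,|\,f)\gtrsim m.\qquad\square
$$

## Appendix A3: Proof of Theorem 2

Bounds on random quantities below hold with probability tending to one. Conditional expectations are also conditional on the design.

**Step 1: local conditions.** By (5), $p(\theta_i|\eta)\propto\exp\{\alpha_i^0(\eta)^\top z_i\}p(\theta_i|\eta_0)$. Here $\alpha_i^0(\eta_0)=0$, and the derivatives of $\alpha_i^0$ up to order three are uniformly bounded near $\eta_0$. Put
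$$
\Psi_i(a)=\log E[e^{a^\top z_i}|\eta_0,y_i],\qquad \Psi^0_i(a)=\log E[e^{a^\top z_i}|\eta_0].
$$
Then
$$
\kappa_i(a,\eta)=\Psi_i(a+\alpha_i^0(\eta))-\Psi_i(\alpha_i^0(\eta)),\qquad \ell_i(\eta)-\ell_i(\eta_0)=(\Psi_i-\Psi_i^0)(\alpha_i^0(\eta)).
$$

Let $U_i=\log E[e^{r_0|z_i|}|\eta_0,y_i]$, so that $E[e^{U_i}]<\infty$. After a tilt by any $a$ with $|a|\le r_0/2$, the conditional mean of $e^{r_0|z_i|/2}$ is at most $e^{2U_i}$, by Jensen's inequality. The first three derivatives of $\Psi_i$ on this ball are therefore $O\{(1+U_i)^3\}$. In the same way, those of $\Psi_i^0$ are bounded.

Take $b_i$ to be a large multiple of $(1+U_i)^3$. It bounds the first three derivatives of $\kappa_i$ and $\ell_i$ near $(0,\eta_0)$. The $b_i$ are i.i.d. with all moments finite, and $\max_ib_i\lesssim\log^3m$.

By the law of large numbers, $L=-\sum_i\ell_i-\log\pi+{\rm const}$ satisfies the derivative bounds of (C2) on a small fixed ball about $\eta_0$. Since $\nabla L(\eta_0)=O_p(\sqrt m)$, it has a stationary point $\hat\eta$ there. Taylor expansion gives
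$$
\hat\eta-\eta_0=\mathcal I^{-1}\frac1m\sum_i\nabla\ell_i(\eta_0)+O_p(m^{-1}),\qquad H/m\to\mathcal I. \tag{15}
$$
For small fixed $r$ and $\rho$, this proves (C1), the first part of (C2), and (C4) with $\alpha_i=\alpha_i^0-\alpha_i^0(\hat\eta)$. Each $V_i$ is nonsingular by the choice of $z$.

**Step 2: global conditions.** We follow the argument of Schwartz (1965). Put $\mathcal L(\eta)=\exp\sum_i\{\ell_i(\eta)-\ell_i(\eta_0)\}$. Since $|\nabla\ell_i|\le b_i$ near $\eta_0$, we have $\int\mathcal L\,d\pi\ge e^{-am}$ for each fixed $a>0$.

By (S2), some weak neighborhood of the true law contains no law with $|\eta-\eta_0|>\rho/2$. Hoeffding's inequality, applied to the finitely many bounded functions that define this neighborhood, gives a test $\phi_m$ with uniformly exponentially small errors. Fubini's theorem then gives
$$
E\Big[(1-\phi_m)\int_{|\eta-\eta_0|>\rho/2}\mathcal L\,d\pi\Big]\le e^{-cm}.
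$$
By Markov's inequality, $P(\eta\notin N)$ is exponentially small. Next, for $t\in{\rm col}(W)$ with $\|t\|\le r_0$, (S3) and the law of large numbers give
$$
E_P[e^{t^\top z}]\le\Big(\int\mathcal L\,d\pi\Big)^{-1}\prod_i\frac{\sup_\theta p(y_i|\theta)e^{r_0|h(\theta)|}}{p(y_i|\eta_0)}\le e^{Km}.
$$
This completes (C2).

Consider any i.i.d. variables bounded by a multiple of $b_i$. After truncation at a multiple of $\log^3m$, Bernstein's inequality bounds the probability of a fixed deviation of one regional average by $2\exp(-cn/\log^3m)$. By (S4) and a union bound, the regional averages converge to the mean uniformly over regions. Replacing $\eta_0$ by $\hat\eta$ changes the summands below by $b_iO_p(m^{-1/2})$. Hence, uniformly in $R$,
$$
\frac1{|R|}\sum_{i\in R}b_i\lesssim1,\quad \frac1{|R|}\sum_{i\in R}\omega_i^2{\rm Var}\{h(\theta_i)|\hat\eta,y_i\}\to S_1,\quad \frac1{|R|}\sum_{i\in R}\omega_i\frac{\partial\tilde h_i(\hat\eta)}{\partial\eta^\top}\to T. \tag{16}
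$$
The matrix $S_1$ is positive definite. Thus $|\Gamma_{ij}|\lesssim1/n$ within a region and $\Gamma_{ij}=0$ otherwise, which proves (C3).

**Step 3: the discrepancy.** Apply (7) with $t=0$ and $\tau=1/m$. It gives $E_Q[h(\theta_i)]=\tilde h_i(\hat\eta)+O(b_i/m)$. Let $\bar e_R$ be the average of the $e_i$ over $R$. By (11) with $t=0$, and by (15), the block of $\Delta$ for region $R$ is, uniformly in $R$,
$$
\Delta_R=\bar e_R-\Big\{\frac1{|R|}\sum_{i\in R}\omega_i\frac{\partial\tilde h_i(\eta_0)}{\partial\eta^\top}\Big\}(\hat\eta-\eta_0)+O_p(m^{-1})=\bar e_R+O_p(m^{-1/2}). \tag{17}
$$
The $e_i$ are i.i.d. and centered, and they have an exponential moment. Therefore $\max_R|\Delta_R|=O_p(\sqrt{\log m/n})$ by Bernstein's inequality. Also, $\bar\Delta:=M^{-1}\sum_R|\Delta_R|=O_p(n^{-1/2})$.

Put $t^\dagger=W(W^\top VW)^{-1}\Delta$, and let $R(i)$ be the region containing $i$. By (16), $|t_i^\dagger|\lesssim|\Delta_{R(i)}|$ and $|Gt^\dagger|\lesssim m\bar\Delta$. The Woodbury identity gives
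$$
t^\circ=t^\dagger-\Gamma G^\top(H+G\Gamma G^\top)^{-1}Gt^\dagger ,
$$
so $|t_i^\circ|\lesssim|\Delta_{R(i)}|+\bar\Delta$. It follows that $\varepsilon=O_p(\sqrt{\log m/n})$ and $\tau^2\varepsilon=o_p(1/n)$. Theorem 1 therefore applies, with remainder $o_p(M)$ in (2) and $o_p(|B|/n)$ in (3).

**Step 4: proof of (a).** We have $\Sigma_{BB}\succeq V_{BB}$ and $\delta_i=V_i(t_i^\circ+\dot\alpha_iH^{-1}Gt^\circ)$. Thus
$$
\delta_B^\top(\Sigma_{BB})^{-1}\delta_B\lesssim\sum_{i\in B}b_i(|\Delta_{R(i)}|^2+\bar\Delta^2).
$$
By Cauchy–Schwarz, $E[b_i|\bar e_R|^2]\lesssim1/n$. Together with (17) and $b_B=O_p(|B|)$, this shows that the right side is $O_p(|B|/n)$. Since $1/n\asymp J/m$, part (a) follows.

**Step 5: proof of (b).** By the Woodbury identity,
$$
\Delta^\top S^{-1}\Delta=\Delta^\top(W^\top VW)^{-1}\Delta+O(|Gt^\dagger|^2/m).
$$
By (16) and (17), the first term is $\sum_R|R|\,\bar e_R^\top S_1^{-1}\bar e_R+o_p(M)$. The summands are independent, with mean ${\rm tr}\{S_1^{-1}{\rm Var}(e_i)\}$ and bounded variance. For the second term,
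$$
Gt^\dagger=\sum_R|R|\{T^\top S_1^{-1}+o_p(1)\}\Delta_R=O_p(\sqrt m)+o_p(m/\sqrt n),
$$
so $|Gt^\dagger|^2/m=o_p(M)$. Chebyshev's inequality gives the limit. For an exact external benchmark, ${\rm Var}(e_i)=S_1$.

**Step 6: proof of (c).** For $M=1$, (15)–(17) give $mS\to S_0$ and
$$
\Delta=\frac1m\sum_i\{e_i-T\mathcal I^{-1}\nabla\ell_i(\eta_0)\}+O_p(m^{-1}).
$$
The central limit theorem and (2) give the limit law. For an exact external benchmark, $E[e_i|y_i]=0$. Then $e_i$ is uncorrelated with the score, and $\Omega=S_0$.

If $\Omega\ne0$, the limit is almost surely positive, which excludes the rate $O_p(m^{-1})$. If $\Omega=0$, the summands vanish. Then $\Delta=O_p(m^{-1})$, and Corollary 1 gives both stated rates.

**Step 7: proof of (d).** By (11), $m\Delta=E_Q[X^\top\sum_i\nabla\ell_i]+o_p(1)$. Integrate by parts on $N$. The boundary term is exponentially small because $\nabla^2L\succeq(m/K)I$. Hence
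$$
m\Delta=-E_Q[{\rm div}(\pi X)/\pi]+o_p(1)\to-{\rm div}(\pi X)(\eta_0)/\pi(\eta_0).
$$
Now $\tau=O_p(m^{-1})$, so (2) gives $2m\,{\rm KL}(g|f)=(m\Delta)^2/(mS)+O_p(m^{-1/2})$. $\square$

## Appendix A4: Conditions for the models of Section 3

In both models $\mathcal I$ is nonsingular. Indeed, along a null direction of $\mathcal I$, the conditional mean and variance of $y_i$ would have zero derivative. The mean forces the $\beta$-component of the direction to vanish, and the variance does the same for the remaining component.

**Fay–Herriot model.** The vector $z_i=(\theta_i,\theta_i^2)$ has the exponential moment required in (S1). So do the internal measurements $y_i$ and $(y_i,y_i^2-D_i)$. For small $r_0$, the variable in (S3) is $O(1+y_i^2)$.

If the laws under $\eta_k$ converge weakly, tightness bounds first $A_k$ and then $\beta_k$. Every limit point is identified by the conditional mean and variance. This proves (S2).

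**Poisson-gamma model.** The vector $z_i=(\lambda_i,\log\lambda_i)$ and the variable $y_i$ have the required exponential moments, because the gamma shapes lie in a compact subset of $(0,\infty)$. For $r_0<\inf\xi_i$,
$$
\sup_\lambda p(y_i|\lambda)e^{r_0\lambda}\le\{\xi_i/(\xi_i-r_0)\}^{\xi_iy_i}.
$$
The negative binomial entropies are bounded, so (S3) follows.

For (S2), the conditional generating function of the count is, for $0<s\le1$,
$$
E_\eta[(1-s)^{\xi y}|x,\xi]=\exp\{-e^{a(x)}\varphi_\nu(\xi s)\},\qquad \varphi_\nu(w)=\frac{\log(1+w/\nu)}{\log(1+1/\nu)},
$$
where $a(x)=x^\top\beta+\log\{\nu\log(1+1/\nu)\}$. The value $\varphi_\nu(w)$ lies between $1$ and $w$. It extends continuously to $\nu\in[0,\infty]$, with $\varphi_0=1$ and $\varphi_\infty(w)=w$.

Suppose that the laws under $\eta_k$ converge weakly to the true law. The design distribution is fixed, so any almost sure limit of the generating functions must be the true one. The affine functions $a_k$ lie in a finite-dimensional space. If they were unbounded in $L^2$, a subsequence would tend to $\pm\infty$ on a set of positive design probability. On that set the probability of a zero count would tend to $0$ or $1$, which is a contradiction.

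Every subsequence therefore has a further subsequence along which $a_k$ converges and $\nu_k\to\nu\in[0,\infty]$. No two of the functions $\varphi_\nu$ are proportional on an interval, so $\nu=\nu_0$. It follows that $x^\top\beta_k\to x^\top\beta_0$ almost surely, and hence $\beta_k\to\beta_0$. $\square$
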